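\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\hG}{\widehat{G}}

\title{A Square-Root Accuracy Law for Mixed-Precision\\Splitting Methods on Diagonally Dominant Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rounding the off-diagonal entries of a row diagonally dominant matrix with unit round-off $u$ can limit the relative accuracy of Jacobi and Gauss-Seidel iterations to about $u/(1-q)$, where $q<1$ is the infinity norm of the Jacobi iteration matrix.
We show that one working-precision scale factor per column reduces this storage error to $O\bigl(u\sqrt{\ln(n/(1-q))/(1-q)}\bigr)$ whenever that quantity is small.
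Here $n$ is the order of the matrix, and the bound holds for every right-hand side and at every iteration.
For Jacobi iteration with iterative refinement, counting storage errors only, one scale factor per row gives convergence for every restart schedule once $1-q$ exceeds about $u^2/2$.
For $u\le 2^{-5}$, a damped variant converges for every $q<1$.
Finally, on explicit families of sparse matrices, column scaling reaches accuracy $\epsilon$ with as few bits per entry as any deterministic storage format, up to an additive term that is doubly logarithmic in $1/(\epsilon(1-q))$.
\end{abstract}

\noindent\textbf{Keywords.} Mixed precision, stationary iterations, attainable accuracy, diagonal dominance

\noindent\textbf{MSC codes.} 65F10, 65G50, 65Y04

\section{Introduction}

The speed of a stationary iteration is usually set by the cost of reading the matrix, so it pays to store the matrix in few bits.
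Lindquist, Appelhans, Jackson, and Derlaga~\cite{LAJD} analyze this idea for a system $Ax=b$ of order $n$, a splitting $A=M+N$, and the iteration
\begin{equation}\label{eq:exact}
	Mx_k=b-Nx_{k-1}.
\end{equation}
Their main theorem~\cite[Thm.~2.1]{LAJD} assumes $q=\|M^{-1}N\|_\infty<1$ and bounds the error added in one step.
When $M=I$ and $N$ is stored with unit round-off $u$, summing their bound gives a limiting relative error of about $uq/(1-q)$.
This guarantees nothing once $1-q$ is comparable to $u$, which is also where their 16-bit experiments slow down.

For plain rounding, that estimate has the right order.
Take $M=I$, $N=-q\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and $x=(1,1)^T$.
If $q>1/2$ is rounded up by nearly $u/2$ to $\hat q<1$, the limit has relative error $(\hat q-q)/(1-\hat q)\gtrsim u/(2(1-q))$.
A better bound therefore requires a change in what is stored.

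The change made here is small: the rounded entries are kept, and each column or row is multiplied by one working-precision number close to $1$.
For diagonally dominant systems, column scaling replaces the factor $1/(1-q)$ by its square root, up to a logarithm (Theorem~\ref{thm:main}).
For Jacobi iteration with refinement and otherwise exact arithmetic, row scaling lets $1-q$ be as small as about $u^2/2$, and damping removes that restriction as well (Theorem~\ref{thm:ir}).
Section~\ref{sec:lower} shows that no deterministic storage format improves on the square root.
Our dominance assumption coincides with the assumption $q<1$ of~\cite{LAJD} for Jacobi iteration but is stronger for general splittings; Proposition~\ref{prop:need} shows that some such assumption is needed.

\subsection{Related Work}

Higham and Knight~\cite{HK}, \cite[Chap.~17]{Higham} gave a componentwise error analysis of stationary iterations.
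Bai and Rozlo\v{z}n\'{\i}k~\cite{BR} showed that inexact solves with $M$ need not limit the accuracy if an accurate residual is formed at every step.
Yamazaki and Szyld~\cite{YS} recently studied low-precision stationary iterations inside iterative refinement under the condition $u\kappa(A)<1$; see~\cite{CH} for the general theory of refinement.
In these analyses, an error in the stored $A$ is amplified by the first power of a condition number.

Alfa, Xue, and Ye~\cite{AXY} and Dailey, Dopico, and Ye~\cite{DDY} showed that diagonally dominant matrices are much less sensitive to perturbations that respect the margins of dominance.
Their bounds for the inverse contain no condition number and can be better than ours for small $n$.
However, they grow at least linearly with $n$, and the corresponding bound for a general solution contains the factor $\|A^{-1}\|\|b\|/\|x\|$.

Preserving row sums is familiar from modified incomplete factorizations~\cite{Gus}, and preserving sums weighted by a stationary vector is central to directed Laplacian solvers~\cite{Cohen}.
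In mixed precision, diagonal scaling is commonly used to avoid overflow and underflow~\cite{HPZ}.

The proofs borrow three further ideas.
Controlling gradients by the entropy of a random walk is the method of Benjamini et al.~\cite{BDKY}; a related $\ell_1$ bound for electrical flows on undirected graphs appears in~\cite{FKPS}.
Gaining a square root by telescoping variances is known from discounted Markov decision processes~\cite{AMK}.
The damping in Theorem~\ref{thm:ir} is a truncated form of Riley's shifted refinement~\cite{Riley}.

\section{Theoretical Analysis}\label{sec:theory}

Matrices are real, $\|\cdot\|$ is the infinity norm, and $\|\cdot\|_1$ is the sum of the absolute values of the entries of a vector or array.
Absolute values and inequalities are entrywise.
We call $R$ a \emph{rounding} of $F$ if
\begin{equation}\label{eq:round}
	|R_{ij}-F_{ij}|\le u\min(|F_{ij}|,|R_{ij}|)\quad\text{for all }i,j,
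\end{equation}
where $0<u<1$.
Rounding to nearest satisfies this in the absence of overflow and underflow~\cite[Thms.~2.2 and~2.3]{Higham}.
Put $\bar u=u/(1-u)$.

Write $M=D+L$, where $D$ is nonsingular and stays in working precision.
The part to be rounded is $F=L+N\ne0$.
We assume that $L$ and $N$ have disjoint sparsity patterns, that $|D^{-1}||L|$ is nilpotent, and that
\begin{equation}\label{eq:dd}
	P=|D^{-1}||F|\quad\text{satisfies}\quad\|P\|\le1\quad\text{and}\quad\rho(P)<1.
\end{equation}
Let $\tau=\|(I-P)^{-1}\|>1$, so that $\tau\le1/(1-\|P\|)$ if $\|P\|<1$.
Jacobi iteration has $L=0$, and Gauss-Seidel has $L$ strictly lower triangular.
The block versions take the same form with $D=I$ after multiplication by the inverse block diagonal, as in the experiments of~\cite{LAJD}.

The scale factors depend on a vector $w>0$ with $w^TP\le w^T$.
Given such a vector and a rounding $R$ of $F$, define
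\begin{equation}\label{eq:scale}
	v^T=w^T|D^{-1}|,\qquad
	s_j=\frac{(v^T|F|)_j}{(v^T|R|)_j},\qquad
	\widehat F=RS,\qquad
	\nu=\frac{w^T(I-P)\one}{\min_i w_i},
\end{equation}
where $S=\operatorname{diag}(s_j)$ and $s_j=1$ for a zero column.
We call $\widehat F$ the \emph{column-balanced} rounding and split it as $\widehat L+\widehat N$ according to the patterns of $L$ and $N$.
A choice of $w$ with $\nu\le n$ always exists, namely $w^T=\one^T(I-P)^{-1}$.

\begin{theorem}\label{thm:main}
Under the assumptions above, let $x_k$ be the exact iterates~\eqref{eq:exact}, and let the computed iterates satisfy $\tx_0=x_0$ and
\[
	(D+\widehat L)\tx_k=b-\widehat N\tx_{k-1}+g_k,
\]
where $g_k$ collects the arithmetic errors.
Put $\xi_k=\max_{1\le j\le k}\|D^{-1}g_j\|$ and
\[
	\beta=\bar u\Bigl(2+\sqrt{2\tau\ln(2\eu\nu\tau)}\Bigr).
\]
Then, for every $b$ and every $k\ge1$,
\begin{equation}\label{eq:shadow}
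	\|\tx_k-x_k\|\le\beta\max_{j\le k}\|\tx_j\|+\tau\xi_k.
\end{equation}
If, in addition, $\beta<1$ and $x_0=0$, then
\begin{equation}\label{eq:forward}
	\|\tx_k-x\|\le\|x_k-x\|+\frac{2\beta\|x\|+\tau\xi_k}{1-\beta}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Storage errors.}
For the nonzero entries, write $\widehat F_{lj}=F_{lj}(1+\eta_{lj})$.
Since $1+\eta_{lj}\in s_j[1-u,1+u]$ and $s_j\le1/(1-u)$, the numbers $\eta_{lj}$ in one column lie in an interval of length $2\bar u$.
The choice of $s_j$ gives
\begin{equation}\label{eq:mean}
	\sum_l v_l|F_{lj}|\eta_{lj}=0.
\end{equation}
Hence the interval contains $0$, and $|\eta_{lj}|\le2\bar u$.

\emph{The error recurrence.}
Define
\[
	G_0=-D^{-1}L,\quad G_1=-D^{-1}N,\quad
	E_0=-D^{-1}(\widehat L-L),\quad E_1=-D^{-1}(\widehat N-N).
\]
The difference $d_k=\tx_k-x_k$ satisfies $d_0=0$ and
\[
	d_k=G_0d_k+G_1d_{k-1}+E_0\tx_k+E_1\tx_{k-1}+D^{-1}g_k.
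\]
With $Y_t=\bigl((I-G_0)^{-1}G_1\bigr)^t(I-G_0)^{-1}$ for $t\ge0$ and $Y_{-1}=0$, it follows that
\begin{equation}\label{eq:unroll}
	d_k=\sum_{t=0}^{k-1}(Y_tE_0+Y_{t-1}E_1)\tx_{k-t}+Y_{k-1}E_1\tx_0+\sum_{t=0}^{k-1}Y_tD^{-1}g_{k-t}.
\end{equation}
Let $P_0=|D^{-1}||L|$ and $P_1=|D^{-1}||N|$.
By~\eqref{eq:dd}, $P_1\one\le(I-P_0)\one$, so $\|(I-P_0)^{-1}P_1\|\le1$.
This gives $\|M^{-1}N\|\le1$ and $\|Y_{k-1}E_1\|\le2\bar u$.
Thus~\eqref{eq:shadow} follows from~\eqref{eq:unroll} once we show, for each unit vector $e_a$, that
\begin{equation}\label{eq:key}
	\sum_{t\ge0}\|e_a^TY_t\|_1\le\tau
	\quad\text{and}\quad
	\Sigma:=\sum_{t\ge0}\|e_a^T(Y_tE_0+Y_{t-1}E_1)\|_1\le\bar u\sqrt{2\tau\ln(2\eu\nu\tau)}.
\end{equation}

\emph{A random walk.}
Call a triple $\alpha=(i,l,j)$ an arc from $i$ to $j$ if $-(D^{-1})_{il}F_{lj}$ is nonzero.
Let $p_\alpha$ and $\sigma_\alpha$ be the absolute value and sign of this number, and let $\eta_\alpha=\eta_{lj}$.
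Set $t_\alpha=0$ if the entry $F_{lj}$ belongs to $L$ and $t_\alpha=1$ otherwise.

Consider a walk on states $(i,\sigma,t)\in\{1,\dots,n\}\times\{\pm1\}\times\mathbb Z$ that starts at $\omega_0=(a,1,0)$.
From $(i,\sigma,t)$, it follows an arc $\alpha$ from $i$ to $j$ with probability $p_\alpha$ and moves to $(j,\sigma\sigma_\alpha,t+t_\alpha)$.
It stops with the remaining probability $c_i=1-(P\one)_i$.
Let $z(\omega)$ be the expected number of visits to $\omega$.
Since $Y_t$ is the sum of all products of $G_0$ and $G_1$ with exactly $t$ factors $G_1$,
\[
	(Y_t)_{ai}=z(i,1,t)-z(i,-1,t),
	\qquad
	\sum_\omega z(\omega)=e_a^T(I-P)^{-1}\one\le\tau.
\]
This proves the first bound in~\eqref{eq:key}.

As $P_0$ is nilpotent, the walk never returns to $\omega_0$, so $z(\omega_0)=1$.
Let $\Omega$ be the set of the other states with $z>0$.
For $\omega=(j,\sigma,t)$ and an arc $\alpha$ from $i$ to $j$, let $\omega^\alpha=(i,\sigma\sigma_\alpha,t-t_\alpha)$ be the corresponding predecessor.
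Summing over the arcs into $j$ gives
\begin{equation}\label{eq:entry}
	(Y_tE_0+Y_{t-1}E_1)_{aj}
	=\sum_{\sigma=\pm1}\sigma\sum_\alpha z\bigl((j,\sigma,t)^\alpha\bigr)p_\alpha\eta_\alpha.
\end{equation}
The expected number of arrivals $\sum_\alpha z(\omega^\alpha)p_\alpha$ equals $z(\omega)$ for $\omega\in\Omega$ and is zero otherwise.
So, for $\omega=(j,\sigma,t)\in\Omega$, both
\[
	\mu_\omega(\alpha)=\frac{z(\omega^\alpha)p_\alpha}{z(\omega)}
	\qquad\text{and}\qquad
	\pi_j(\alpha)=\frac{w_ip_\alpha}{(w^TP)_j}
\]
are probability distributions on the arcs $\alpha=(i,l,j)$ into $j$.
By~\eqref{eq:mean}, $\eta_\alpha$ has mean zero under $\pi_j$.
Let $H_\omega=\sum_\alpha\mu_\omega(\alpha)\ln(\mu_\omega(\alpha)/\pi_j(\alpha))$, with $0\ln0=0$.
The bound on the range of $\eta_\alpha$ and Pinsker's inequality give
\[
	\Bigl|\sum_\alpha\mu_\omega(\alpha)\eta_\alpha\Bigr|\le\bar u\|\mu_\omega-\pi_j\|_1\le\bar u\sqrt{2H_\omega}.
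\]
By~\eqref{eq:entry} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
	\Sigma\le\bar u\sum_{\omega\in\Omega}z(\omega)\sqrt{2H_\omega}
	\le\bar u\Bigl(2\tau\sum_{\omega\in\Omega}z(\omega)H_\omega\Bigr)^{1/2}.
\end{equation}

\emph{The total entropy.}
Put $f(i,\sigma,t)=z(i,\sigma,t)/w_i$.
Since $(w^TP)_j\le w_j$, we have $\mu_\omega(\alpha)/\pi_j(\alpha)\le f(\omega^\alpha)/f(\omega)$.
Let $\omega_*=(i_*,\sigma_*,t_*)$ be the state at which the walk stops; it equals $(i,\sigma,t)$ with probability $z(i,\sigma,t)c_i$.
Then
\[
	\sum_{\omega\in\Omega}z(\omega)H_\omega
	\le\sum_{\omega\in\Omega}\sum_\alpha z(\omega^\alpha)p_\alpha\bigl(\ln f(\omega^\alpha)-\ln f(\omega)\bigr)
	=\E\ln\frac{f(\omega_0)}{f(\omega_*)}.
\]
For the equality, note that a state $(i,\sigma,t)$ has expected number of departures $z(i,\sigma,t)(1-c_i)$, and compare this with its arrivals.
The rearrangement is valid because $z(i,\sigma,t)\le\sum_{j\ge t}(P^j)_{ai}$ decays geometrically in $t$, so that $\sum z|\ln f|<\infty$.

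Let $\gamma_t=\tau^{-1}(1-\tau^{-1})^t$, which sums to $1$ over $t\ge0$.
By Jensen's inequality and $f(\omega_0)=1/w_a$,
\[
	\E\ln\frac{f(\omega_0)\gamma_{t_*}}{f(\omega_*)}
	\le\ln\sum_{i,\,\sigma,\,t\ge0}\frac{w_ic_i\gamma_t}{w_a}\le\ln(2\nu).
\]
Also, $t_*$ is at most the number of arcs traversed, so $\E t_*\le\tau-1$ and
\[
	\E\ln\frac1{\gamma_{t_*}}\le\ln\tau+(\tau-1)\ln\frac{\tau}{\tau-1}\le\ln(\eu\tau).
\]
Adding the two bounds gives $\sum_{\Omega}z(\omega)H_\omega\le\ln(2\eu\nu\tau)$.
With~\eqref{eq:cs}, this proves~\eqref{eq:key} and hence~\eqref{eq:shadow}.

Finally, if $x_0=0$, then $\|M^{-1}N\|\le1$ implies $\|x_j\|\le2\|x\|$.
So $\delta=\max_{j\le k}\|d_j\|$ satisfies $\delta\le\beta(2\|x\|+\delta)+\tau\xi_k$, which gives~\eqref{eq:forward}.
\end{proof}

The first term in~\eqref{eq:forward} is the actual error of the exact iteration.
Thus the rate is not degraded even when part of $M$ is rounded, whereas the rate in~\cite[Thm.~2.1]{LAJD} is multiplied by $1+2\|M^{-1}(\widehat M-M)\|$, with $\widehat M$ the stored matrix.
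The second term improves on $u\tau$ when $\tau$ is large compared with $\ln n$.
For example, single-precision storage with $\nu\le n=10^6$ and $\tau=10^7$ has $u\tau\approx0.6$, while $\beta<1.6\times10^{-3}$.

The arithmetic term $\tau\xi_k$ is the usual one and is not improved, so the vectors should be kept in working precision.
For diagonal $D$, standard analysis~\cite[Chap.~17]{Higham} gives $\xi_k=O(n_z\epsilon_c)(\|x\|+\max_{j\le k}\|\tx_j\|)$.
Here $\epsilon_c$ is the working unit round-off and $n_z$ bounds the number of nonzeros in a row or column.
The errors made in evaluating $s_j$ are of this size too and can be included in $g_k$.

The scaling needs no new kernel, because $D+\widehat F=(DS^{-1}+R)S$.
One can run the ordinary mixed-precision iteration with $D$ replaced by $DS^{-1}$ and multiply the result by $S^{-1}$.
If $D$ is diagonal and $A$ is also column diagonally dominant, in the sense that $\one^T|F|\le\one^T|D|$, then $w=|D|\one$ is admissible and $\nu\le n\kappa_\infty(D)$.
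In that case $v=\one$, so $s_j$ is a ratio of ordinary absolute column sums.
In general, $w^T=\one^T\sum_{j<J}P^j$ is admissible, with $\nu\le n$, for any $J\ge1$ such that $\one^TP^J\le\one^T$.
If $\|P\|<1$, it suffices that $J\ge(\ln n)/(1-\|P\|)$.
This setup can cost as much as a solve, so it is most useful when the matrix is reused.

The condition $\|P\|\le1$ can be exchanged for a weighted norm.
This covers Jacobi and Gauss-Seidel iterations for every nonsingular H-matrix.

\begin{corollary}
Replace~\eqref{eq:dd} by $\rho(P)<1$, and let $h>0$ satisfy $Ph\le h$, for instance $h=(I-P)^{-1}\one$.
Then Theorem~\ref{thm:main} holds in the norm $\max_i|y_i|/h_i$, with $\tau$ measured in the induced norm and $\nu=w^T(I-P)h/\min_i(w_ih_i)$.
\end{corollary}
\begin{proof}
Apply the theorem to $\operatorname{diag}(h)^{-1}A\operatorname{diag}(h)$ with weights $w_ih_i$.
This similarity preserves both~\eqref{eq:round} and the factors $s_j$.
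\end{proof}

\subsection{Higher accuracy with iterative refinement}

In this subsection, arithmetic is exact and only the stored matrix is perturbed.
Applying~\eqref{eq:forward} to the correction equation shows that a restart with $k$ column-balanced sweeps multiplies the error norm by at most
\[
	\|(M^{-1}N)^k\|+\frac{2\beta}{1-\beta}.
\]
So, refinement with long enough restarts converges whenever $\beta<1/3$.

For Jacobi iteration, both the weight vector and the dependence on $n$ can be removed by balancing rows instead.
Let $A=I-G$ with $q=\|G\|\in(0,1)$, and let $R$ be a rounding of $G$.
Its \emph{row-balanced} form is $\hG=\operatorname{diag}(s_i)R$, where $s_i=(|G|\one)_i/(|R|\one)_i$ and $s_i=1$ for a zero row.
A restart of length $k$ with damping $\lambda$ computes the residual $r$ with the true $A$ and performs $k$ sweeps $y\leftarrow r+\lambda\hG y$ from $y=0$.
It then adds $y$ to the approximate solution.
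Let $r_i$ be the residual after $i$ restarts.

\begin{theorem}\label{thm:ir}
Let $\bar q\in(q,1)$ be arbitrary and $C=\bar q/\sqrt{\bar q^2-q^2}$.
\begin{enumerate}
\item[(a)] For $\lambda=1$ and any restart lengths $k_1,k_2,\ldots\ge1$,
\[
	\|r_i\|\le C\prod_{j=1}^i\bigl(\theta^2+(1-\theta^2)\bar q^{2k_j}\bigr)^{1/2}\|r_0\|,
	\qquad\theta=\frac{\bar u\bar q}{\sqrt{1-\bar q^2}}.
\]
In particular, every restart schedule converges if $q^2(1+\bar u^2)<1$.
\item[(b)] For a fixed length $k$ with $100\le k\le1/(8\bar u^2)$ and $\lambda=1-3/k$,
\[
	\|r_i\|\le C\Bigl(\frac{1+\psi}{1+2\psi}\Bigr)^{i/2}\|r_0\|,
	\qquad\psi=0.3k(1-\bar q^2).
\]
In particular, the damped method converges for every $q<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $E=\hG-G$, and let $H$ be either $G$ or $\hG$; in both cases $\|H\|=q$.
Write $E_{ij}=H_{ij}\eta_{ij}$ for the nonzero entries.
Balancing gives $\sum_j|H_{ij}|\eta_{ij}=0$.
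By~\eqref{eq:round}, $1-u\le s_i\le1/(1-u)$, and the $\eta_{ij}$ in one row lie in an interval of length $2\bar u$.

Fix a vector $y$ and a row $i$ with $q_i=(|H|\one)_i>0$.
Choose $j$ with probability $|H_{ij}|/q_i$, and let $X=\operatorname{sign}(H_{ij})y_j$.
Then $(Hy)_i=q_i\E X$ and $(Ey)_i=q_i\operatorname{Cov}(\eta_{ij},X)$, while $\operatorname{Var}\eta_{ij}\le\bar u^2$.
Therefore,
\begin{equation}\label{eq:point}
	(Hy)_i^2+\bar u^{-2}(Ey)_i^2\le q_i^2\,\E X^2\le q\sum_j|H_{ij}|y_j^2.
\end{equation}
Fix an index $a$, and put $w^T=e_a^T(I-q\bar q^{-2}|H|)^{-1}\ge0$.
This vector is used only in the analysis.
It satisfies $qw^T|H|\le\bar q^2w^T$, $w_a\ge1$, and $w^T\one\le C^2$.
Let $\langle y,y'\rangle_w=\sum_iw_iy_iy_i'$, with seminorm $\|\cdot\|_w$.
Summing~\eqref{eq:point} with weights $w_i$ gives
\begin{equation}\label{eq:energy}
	\|Hy\|_w^2+\bar u^{-2}\|Ey\|_w^2\le\bar q^2\|y\|_w^2.
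\end{equation}
Since $|y_a|\le\|y\|_w\le C\|y\|$ and $a$ is arbitrary, it suffices to prove each contraction factor in this seminorm.
Let $r'=r-Ay$ be the residual after one restart.

For (a), take $H=\hG$.
Here $y=\sum_{j<k}\hG^jr$ and $r'=\hG^kr-\sum_{j<k}E\hG^jr$.
Put $m_j=\bar q^{-j}\|\hG^jr\|_w$.
By~\eqref{eq:energy} and the Cauchy--Schwarz inequality,
\[
	\|r'\|_w\le\bar q^km_k+\bar u\sum_{j=0}^{k-1}\bar q^{j+1}\sqrt{m_j^2-m_{j+1}^2}
	\le\Bigl(\bar q^{2k}+\bar u^2\sum_{j=1}^k\bar q^{2j}\Bigr)^{1/2}m_0.
\]
This is the stated factor.
If $q^2(1+\bar u^2)<1$, then $\theta<1$ for $\bar q$ close enough to $q$.

For (b), take $H=G$.
By~\eqref{eq:energy}, applying $\hG=G+E$ increases the seminorm by a factor of at most $\sqrt{1+\bar u^2}$.
Hence $\hG^j$ increases it by at most $\eu^{1/16}<1.07$ for $j\le k$.
Also, $\lambda^k<0.05$, and $\mu=(1-\lambda^k)/(1-\lambda)$ lies in $[0.3k,k/3]$.
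Let $\widehat A=I-\hG$ and $h_0=r-y/\mu-\widehat Ay$.
The identity $(I-\lambda\hG)y=(I-\lambda^k\hG^k)r$ gives
\[
	(I-\lambda^k\hG^k)h_0
	=\Bigl(\lambda^k\hG^k-(1-\lambda)I-\frac{\lambda^k}{\mu}\sum_{j<k}\hG^j\Bigr)\widehat Ay.
\]
Consequently,
\[
	\|h_0\|_w\le\frac{0.054+0.03+0.18}{1-0.054}\|\widehat Ay\|_w\le\tfrac13\|\widehat Ay\|_w.
\]
Write $\alpha_1=\|Ay\|_w$ and $\alpha_2=\|Ey\|_w$.
As $\widehat A=A-E$, we have $r'=y/\mu+h$ with $h=h_0-Ey$ and $\|h\|_w\le(\alpha_1+4\alpha_2)/3$.
Moreover, by~\eqref{eq:energy},
\[
	2\langle Ay,y\rangle_w=\|y\|_w^2-\|Gy\|_w^2+\alpha_1^2\ge(1-\bar q^2)\|y\|_w^2+\bar u^{-2}\alpha_2^2.
\]
Using $\mu\bar u^2\le1/24$ and $\frac83\alpha_1\alpha_2\le\frac16\alpha_1^2+\frac{32}3\alpha_2^2$, we obtain
\begin{align*}
	\|r\|_w^2-\|r'\|_w^2
	&=\alpha_1^2+2\langle Ay,h\rangle_w+\tfrac2\mu\langle Ay,y\rangle_w\\
	&\ge\tfrac13\alpha_1^2-\tfrac83\alpha_1\alpha_2+24\alpha_2^2+\psi\|y/\mu\|_w^2\\
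	&\ge\tfrac16\alpha_1^2+13\alpha_2^2+\psi\|y/\mu\|_w^2.
\end{align*}
On the other hand, $\|r'\|_w\le\|y/\mu\|_w+\frac13\alpha_1+\frac43\alpha_2$.
Since $\frac69+\frac{16}{117}<1$, the Cauchy--Schwarz inequality gives
\[
	\|r'\|_w^2\le(1+1/\psi)\bigl(\|r\|_w^2-\|r'\|_w^2\bigr),
\]
which rearranges to the stated factor.
\end{proof}

Part (a) fails for plain rounding.
In the example of the introduction, $q$ is rounded to $1$ when $1-q<u/2$.
Each restart then multiplies the residual by $1-k(1-q)$, so long restarts diverge.
With row balancing, the condition in half precision is $1-q\gtrsim1.2\times10^{-7}$.
It is met, narrowly, by the norm $0.99999985$ reported in~\cite{LAJD} for \texttt{atmosmodj}, the matrix on which the 16-bit iterations performed worst.

Part (b) bears on the request in~\cite{LAJD} for better restart strategies, since its admissible lengths depend only on the format.
They extend to about $8000$ for BFloat16 and $5\times10^5$ for half precision.
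More generally, let $u\le2^{-5}$, take $\bar q=(1+q)/2$, and let $k$ be the admissible length nearest to $1/(1-q)$.
Then reducing the residual by a factor $\epsilon<1$ takes
\[
	O\Bigl(\frac{\Lambda}{1-q}\Bigr)\text{ sweeps and }
	O\Bigl(\Bigl(1+\frac{u^2}{1-q}\Bigr)\Lambda\Bigr)\text{ accurate residuals},
	\qquad\Lambda=\ln\frac{2}{\epsilon(1-q)}.
\]
The bound for the damped method loses a constant factor in the rate per sweep, so part (a) is preferable when $\theta$ is small.

\section{Lower Bounds}\label{sec:lower}

Lindquist et al.\ suggest that other compression schemes, such as block floating point or low-rank blocks, might give better trade-offs.
We now bound what any scheme can achieve in the worst case without refinement.

A \emph{$B$-bit scheme} for a family of nonsingular matrices assigns a string of $B$ bits to each member.
A decoder maps the string and a right-hand side $b$ to a vector $\hat x$.
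Both maps are deterministic but otherwise arbitrary, and they may depend on the family.
The scheme has \emph{accuracy} $\epsilon\le1/2$ if $\|\hat x-A^{-1}b\|\le\epsilon\|A^{-1}b\|$ for every member $A$ and every $b$.

Suppose $A$ and $A'$ receive the same string.
For any $x'$, take $b=A'x'$ and $x=A^{-1}b$.
Then $\|x'-x\|\le\epsilon(\|x\|+\|x'\|)$, so $\|x'-x\|\le4\epsilon\|x'\|$.
That is,
\begin{equation}\label{eq:same}
	\|A^{-1}(A-A')\|\le4\epsilon.
\end{equation}

We use two results on a $k$-dimensional subspace $V$ of a real coordinate space.
Its intersection with the cube $\{\|y\|\le1/2\}$ has $k$-dimensional volume at least $1$ (Vaaler~\cite{Vaaler}).
Its intersection with $\{\|y\|_1\le1\}$ has $k$-dimensional volume at most $2^k/k!$ (Meyer and Pajor~\cite{MP}).

\begin{theorem}\label{thm:lower}
Let $d\ge4$ and $K,\ell\ge1$ be integers, $T=K\ell^2$, and $q=1-1/(6T)$.
There is a family of matrices $A=I-G$ of order $n=(4\ell)^{Kd}(1+T(2d+1))$ with the following properties.
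Each $G$ is nonnegative with $\|G\|=q$.
All $G$ have the same pattern of $m=(4\ell)^{Kd}Td(d+2)$ nonzeros, with at most $d$ in any row or column.
Every $B$-bit scheme with accuracy $\epsilon$ for this family satisfies
\[
	\frac Bm\ge\Bigl(1-\frac4d\Bigr)\Bigl(\log_2\frac1\epsilon+\frac12\log_2(KT)-8\Bigr).
\]
\end{theorem}

\begin{proof}
\emph{The family.}
Let $\Gamma=(\mathbb Z/4\ell\mathbb Z)^{K\times d}$, with unit elements $\mathbf e_{i,j}$.
Divide $1,\dots,T$ into $K$ phases by setting $\phi(t)=\lceil t/\ell^2\rceil$.
The unknowns are hubs $(t,a)$ for $0\le t\le T$ and $a\in\Gamma$, together with inputs $(t,a,j)^-$ and outputs $(t,a,j)^+$ for $1\le t\le T$ and $1\le j\le d$.

Let $V$ be the space of arrays $Z=(Z_{t,a})_{1\le t\le T,\,a\in\Gamma}$ in which each $Z_{t,a}$ is a $d\times d$ matrix with zero row and column sums.
Its dimension is $k=T(d-1)^2|\Gamma|$.
For each $Z\in V$ with entries in $[-1/2,1/2]$, define $G$ by the following nonzero entries:
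\[
\begin{array}{lll}
	\text{row}&\text{column}&\text{value}\\\hline
	(t-1,a)&(t,a+\mathbf e_{\phi(t),j},j)^-&q/d\\
	(t,a,j)^-&(t,a,j')^+&q\bigl(1+Z_{t,a}(j,j')\bigr)/d\\
	(t,a,j')^+&(t,a)&q.
\end{array}
\]
The claims about the order, pattern, and norm follow directly.

\emph{Separation.}
Let $A$ and $A'$ correspond to $Z$ and $Z'$, and put $\Delta=Z'-Z$.
Let $j_1,\dots,j_T$ be independent and uniform on $\{1,\dots,d\}$, and put $X_t=\sum_{i\le t}\mathbf e_{\phi(i),j_i}$.
Fix an output $(t,a,j')^+$, and let $h(j)=\Delta_{t,a}(j,j')$.
The paths from an input to its hub have total weight $q^2$, whatever $Z$ is.
So, expanding $A^{-1}=\sum_iG^i$, the entry of $A^{-1}(A-A')$ in row $(0,a_0)$ and this output's column is
\[
	\frac{q^{3t-1}}{d}\,\E\bigl[\one\{X_t=a-a_0\}\,h(j_t)\bigr].
\]
Here $q^{3t-1}\ge1/2$.
For any character $\chi$ of $\Gamma$, the absolute values of these entries therefore sum over $a_0$ to at least $|\E[\chi(X_t)h(j_t)]|/(2d)$.

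Let $\varphi=\pi/(4\ell)$ and $\zeta=\eu^{2\mathrm i\varphi}$.
Choose $\chi(\mathbf e_{\phi(t),j})=\zeta$ when $h(j)>0$, and let $\chi$ equal $1$ on all other unit elements.
By independence, $\E[\chi(X_t)h(j_t)]$ is a product over the steps.
Steps in earlier phases contribute $1$.
Each of the fewer than $\ell^2$ earlier steps in the current phase contributes a convex combination of $1$ and $\zeta$, which has modulus at least $\cos\varphi$.
As $h$ sums to zero, step $t$ contributes $(\zeta-1)\|h\|_1/(2d)$.
Using $(\cos\varphi)^{\ell^2}\ge1-\pi^2/32$ and $\sin\varphi\ge0.7/\ell$, we find
\[
	|\E[\chi(X_t)h(j_t)]|\ge(\cos\varphi)^{\ell^2}\sin\varphi\,\frac{\|h\|_1}{d}\ge\frac{2\|h\|_1}{5\ell d}.
\]
Summing over all outputs and averaging over the $|\Gamma|$ rows $(0,a_0)$ gives
\[
	\|A^{-1}(A-A')\|\ge\frac{\|\Delta\|_1}{5\ell d^2|\Gamma|}.
\]

\emph{Counting.}
By~\eqref{eq:same}, the arrays that share a string lie in an $\ell_1$ ball in $V$ of radius $r=20\epsilon\ell d^2|\Gamma|$.
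Since $d^2/(d-1)^2\le16/9$ and $T/\ell=\sqrt{KT}$, this ball has volume at most
\[
	\frac{(2r)^k}{k!}\le\Bigl(\frac{2\eu r}{k}\Bigr)^k\le\Bigl(\frac{2^8\epsilon}{\sqrt{KT}}\Bigr)^k.
\]
The family has volume at least $1$, so $B\ge k\log_2(\sqrt{KT}/(2^8\epsilon))$.
The claim follows from $B\ge0$ and $k/m=(d-1)^2/(d(d+2))\ge1-4/d$.
\end{proof}

\begin{corollary}\label{cor:opt}
For the family above with $d=4+\lceil\log_2(T/\epsilon)\rceil$, the least number of bits per nonzero that gives accuracy $\epsilon$ is
\[
	\log_2\frac1\epsilon+\frac12\log_2\frac{\ln n}{1-q}\pm O(\log d).
\]
Column-balanced rounding attains this count, including the cost of its scale factors.
\end{corollary}
\begin{proof}
Put $b_*=\log_2(\sqrt{KT}/\epsilon)$.
As $K\le T$, we have $b_*\le d$, so Theorem~\ref{thm:lower} gives $B/m\ge b_*-12$.
Also, $K\le\ln n=O(Kd^2)$ and $1/(1-q)=6T$, so $b_*$ is within $O(\log d)$ of the stated count.

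For the upper bound, apply Theorem~\ref{thm:main} with $D=I$, $L=0$, $\tau\le6T$, and $\nu\le n$.
Then $\beta=O(\bar ud\sqrt{KT})$, so significands of $b_*+\log_2d+O(1)$ bits give $\beta\le\epsilon/16$.
Each entry varies over the family by at most a factor of $3$, so its exponent takes $O(1)$ bits.
Storing each $s_j$ with $O(\log(T/\epsilon))=O(d)$ bits introduces errors $g_k$ with $\tau\xi_k\le(\epsilon/16)\max_{j\le k}\|\tx_j\|$.
Since $n\le2m/d$, the scale factors cost $O(1)$ bits per nonzero.
The decoder iterates from zero in exact arithmetic until $q^k\le\epsilon/2$.
By~\eqref{eq:shadow} and $\|x_j\|\le2\|x\|$, its result has accuracy $\epsilon$.
\end{proof}

In comparison, the bound $uq/(1-q)$ calls for about $\log_2(1/\epsilon)+\log_2(1/(1-q))$ bits.
The case $K=1$ of Corollary~\ref{cor:opt} shows that the coefficient of the second term can be halved but not reduced further.
The case $\ell=1$, in which $\ln n\ge T$, requires the full coefficient.
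So, the dependence on the dimension cannot be removed from Theorem~\ref{thm:main}.

Finally, the assumption $\|M^{-1}N\|<1$ alone permits no square-root law when $M$ must also be compressed.

\begin{proposition}\label{prop:need}
For $0<q<1$ and $W\in[0,1/d]^{d\times d}$, let
\[
	M=\begin{pmatrix}I&W\\0&I\end{pmatrix},\qquad N=\begin{pmatrix}-qI&0\\0&0\end{pmatrix}.
\]
Then $\|M^{-1}N\|=q$ and $\kappa_\infty(M)\le4$, but every $B$-bit scheme with accuracy $\epsilon$ for the matrices $M+N$ has
\[
	\frac{B}{d^2}\ge\log_2\frac{1}{8\eu\epsilon(1-q)}.
\]
\end{proposition}
\begin{proof}
The first two claims follow from $M^{-1}N=N$ and $\|W\|\le1$.
Here $\|A^{-1}(A-A')\|=\|W-W'\|/(1-q)$.
By~\eqref{eq:same}, a string confines each row of $W$ to an $\ell_1$ ball of radius $4\epsilon(1-q)$.
The matrices $W$ with that string thus lie in a set of volume at most $(8\eu\epsilon(1-q)/d)^{d^2}$, while the family has volume $d^{-d^2}$.
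\end{proof}

\section{Conclusions}

For diagonally dominant systems, the loss of accuracy in low-precision storage can be reduced substantially by correcting one weighted sum per column.
The amplification of storage errors drops from $\tau$ to $O(\sqrt{\tau\ln(n\tau)})$, and no deterministic format improves the exponent $1/2$ in the worst case.
For Jacobi iteration with refinement, correcting row sums is enough, and the relevant comparison becomes that of $u^2$ with $1-q$.

These results are theoretical, and no timings are reported here.
They do not cover low-precision vectors, over-relaxation, or alternating sweeps such as SSOR.
It would be useful to treat these cases, and to obtain the accuracy of Theorem~\ref{thm:main} for general row diagonally dominant matrices without first computing a weight vector.

\end{document}
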